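# Near-Optimal Mechanisms for Hiding Sensitive Genotypes in the Li–Stephens Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Cho and El Rouayheb asked how to release a genome so that the output is independent of chosen genotypes and few other positions are altered. For the Li–Stephens model, their mechanism takes time exponential in the number of sensitive positions and has no approximation guarantee. We give perfectly private mechanisms with such guarantees for every known panel of $m$ haplotypes of length $n$, every recombination map, and every error probability up to $1/4$. Costs and running times are in expectation.

When altered positions are resampled, any sensitive set $\mathcal K$ can be hidden in polynomial time with $O(\log^3(mn))\,\mathrm{OPT}+O(|\mathcal K|\log^5(mn))$ changes. In quasi-polynomial time, we achieve $(1+\varepsilon)\mathrm{OPT}+O(|\mathcal K|\log^2(mn)/\varepsilon^2)$. For fixed $\varepsilon$, we also achieve $\mathrm{OPT}+\varepsilon n$ in polynomial time.

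When only erasures are allowed, we obtain analogues of the first two bounds if $\mathcal K$ consists of well-separated clusters of bounded size. For fixed $|\mathcal K|$ and fixed positive error probability, we attain the optimal rate to within any fixed $\varepsilon$ in polynomial time. For unrestricted $\mathcal K$, no efficient erasure mechanism has a polylogarithmic guarantee unless NP has randomized quasi-polynomial-time algorithms.

## I. Introduction

### A. Motivation

Masking a genotype does not hide it, since it can be imputed from its neighbors. Ye, Cho and El Rouayheb [1] formulated the problem of erasing as few positions as possible so that the released sequence is independent of the sensitive genotypes. They gave a sequential mechanism and a converse bound, and showed that the two meet for a Markov chain whose first symbol is sensitive.

For the Li–Stephens model [2], which motivated their work, three difficulties remained.

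1. Their simulations showed a large gap between the mechanism and the converse when crossovers are rare. They asked whether an efficient mechanism can come closer to the optimum.
2. Their algorithm enumerates all values of the sensitive genotypes.
3. The erasures can reveal which positions are sensitive. They suggested resampling as a remedy.

Later work has mostly treated Markov chains or other forms of release. Ye, Liu, Parag and El Rouayheb [3] related optimal redaction of a chain's initial state to strong stationary times. Maßny, Bitar, Ye and El Rouayheb [4], [5] studied local redaction of binary chains with positive leakage, and found the optimal tradeoff. Jiang, Seif, Tandon and Li [6] studied perfectly private count queries. We know of no earlier mechanism for the Li–Stephens model with a guarantee against the global optimum, apart from the exponential-size linear program in [1].

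### B. Genetics background

The Li–Stephens model describes a haplotype as a noisy mosaic of reference haplotypes. It is a hidden Markov model with one state per reference haplotype. The panel may be very large, and one copied segment may cover thousands of positions. We therefore treat neither the number of states nor the mixing time as a constant.

### C. Setup and contributions

We study both the erasure problem of [1] and its resampling version. Our main result, Theorem 1, addresses all three difficulties in the resampling version, for an arbitrary sensitive set. Theorem 2 gives corresponding erasure mechanisms under restrictions on that set. Theorem 3 shows that some restriction is needed for a multiplicative guarantee. Privacy is exact throughout.

The main mechanism removes the dependence on the sensitive genotypes one block at a time. Its analysis rests on three facts.

- **Each removal is local.** A block can be enclosed between two recombination points whose exterior says almost nothing more about the block's sensitive genotypes than the earlier sensitive genotypes do.
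- **Local mosaics can be coupled efficiently.** Two mosaics with few segments are close whenever they agree on a random sample of positions.
- **The noise can be set aside.** Up to a small additive term, it only multiplies the optimal cost by a known factor.

Several ingredients come from elsewhere. The link between independence constraints and optimal transport is well established [7], [8]. Our local coupling adapts the quadtree method for earth mover's distance [9], [10]; see [11] for related sequential couplings. The noise estimate uses the selection-bias argument of Russo and Zou [12]. The locality argument is in the spirit of Birch's entropy bounds [13], and the random offset is the shifting technique of [14].

Sections II and III state the problem and the results. Sections IV and V develop the tools, and Sections VI and VII give the mechanisms. The remaining proofs are in the appendices.

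## II. The Genotype-Hiding Problem

Let $\mathbf h_1,\dots,\mathbf h_m\in\{0,1\}^n$ be the panel, with $m,n\ge2$. For $i<n$, *link* $i$ joins positions $i$ and $i+1$. It is *cut* with probability $\rho_i\in[0,1]$, independently of the other links. Each resulting segment copies an independent, uniformly chosen haplotype. This produces the *mosaic* $Z$.

Each position is then *refreshed* independently with probability $2\theta$. The genotype $X_i$ is a new uniform bit if $i$ is refreshed, and equals $Z_i$ otherwise. Thus $\theta$ is the error probability. **We assume $0\le\theta\le1/4$ throughout.** The law $p$ of $X$ is known to the mechanism. Taking $\rho_i=\rho$ gives the model of [1] with crossover probability $\rho(1-1/m)$.

Fix a nonempty sensitive set $\mathcal K\subseteq[n]$ and write $U=X_{\mathcal K}$. Positions outside $\mathcal K$ are called *free*. Let $d(x,y)$ count the free positions at which $x$ and $y$ differ.

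**Definition 1.** A mechanism with output $Y$ is *private* if $Y$ is independent of $U$. It is *faithful* if $Y_i\in\{X_i,*\}$ for all $i$. It is a *resampling mechanism* if $Y$ has law $p$. Its *cost* is $\mathbb E\,d(X,Y)$. The minimum costs of private faithful and private resampling mechanisms are denoted by $E^*$ and $D^*$, respectively.

We omit the sensitive positions from the cost because there is nothing to optimize there. A nonconstant sensitive genotype must be erased in the first problem, and replaced by an independent copy in the second.

A resampling mechanism has the same output law for every $\mathcal K$. It therefore also hides $\mathcal K$ when, as in [1], this set is chosen independently of $X$.

Given any private output $Y$, we can draw a new sequence from the conditional law of $X$ given $Y$. This is a private resampling mechanism. The construction at most doubles the cost, and does not increase it if $Y$ is faithful. Hence $D^*\le E^*$, and $D^*$ is within a factor of two of the optimum over all private mechanisms.

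*Example.* Let $\mathcal K=\{1\}$ and $\rho_i=0$. Take the four haplotypes $(u,b,u\oplus b,\dots,u\oplus b)$ with $u,b\in\{0,1\}$. Erasing the first two positions is private, so $E^*\le1$.

The left-to-right mechanism of [1] always releases $X_2$, which is independent of $X_1$. For $i\ge3$, the laws of $X_2\oplus X_i$ given $X_1=0$ and given $X_1=1$ are at total variation distance $(1-2\theta)^3\ge1/8$. Privacy forces one of these two positions to be erased with at least this probability. The mechanism therefore costs at least $(n-2)/8$.

If instead $b$ and $u\oplus b$ are each repeated $(n-1)/2$ times, the same argument gives $E^*\ge(n-1)/16$. The converse of [1] gives only $E^*\ge0$. Thus both the mechanism and the converse can be off by $\Omega(n)$.

**Notation.** We write $\mathcal L(\cdot)$ for a law and measure entropy in nats. For strings $z^1,\dots,z^M$ on a common set, $\Delta(z^1,\dots,z^M)$ counts the free positions at which they are not all equal. Let $W(\mu^1,\dots,\mu^M)$ be the minimum of $\mathbb E\Delta$ over couplings of these laws. For $M=2$ this is the transport distance for $d$, which is jointly convex and satisfies the triangle inequality.

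**Computation.** Running times are expectations over $X\sim p$ and the mechanism's coins. The parameters are rational, and we suppress polynomial factors in their bit length. The forward–backward algorithm computes probabilities and draws conditional samples in polynomial time for events that fix coordinates of $X$ or $Z$, or the status of links. With an extra state flag, it also handles the presence or absence of cuts in given disjoint intervals. We use these operations without further comment.

## III. Performance Bounds

Put
$$
\lambda=\lceil\log_2(mn)\rceil,\qquad g(i)=\sum_{l<i}\rho_l,\qquad s=\min\{|\mathcal K|,\,1+g(n)\}.
$$
The number $g(i)$ is the genetic coordinate of position $i$. In what follows $0<\varepsilon<1$, and the constants in $O(\cdot)$ are absolute.

**Theorem 1.** For every panel, recombination map and sensitive set, there are private resampling mechanisms with the following guarantees.

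(a) Cost $O(\lambda^3D^*+s\lambda^5)$, in time $(mn)^{O(1)}$.

(b) Cost at most $(1+\varepsilon)D^*+O(s\lambda^2/\varepsilon^2)$, in time $(mn)^{O(\lambda/\varepsilon)}$.

(c) Cost at most $D^*+\varepsilon n$, in time $(mn)^{O(1/\varepsilon^4)}$.

For faithful mechanisms, split $\mathcal K$ into *clusters* wherever two consecutive sensitive positions are at genetic distance at least $36\lambda$. Let $k\le|\mathcal K|$ be the largest cluster size.

**Theorem 2.** For every panel and recombination map, there are private faithful mechanisms with the following guarantees.

(a) Cost at most $2^{O(k)}(\lambda^3E^*+s\lambda^5)$, in time $2^k(mn)^{O(1)}$.

(b) Cost at most $(1+\varepsilon)E^*+2^{O(k)}s\lambda^2/\varepsilon$, in time $(mn)^{O(k2^k\lambda)}$.

(c) If $\theta>0$, cost at most $E^*+\varepsilon n$, in time $(mn)^c$, where $c$ depends only on $|\mathcal K|$, $\theta$ and $\varepsilon$.

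Part (c) covers the setting studied in [1], with few sensitive positions and a fixed error probability. It attains the optimal rate to within $\varepsilon$ however small the crossover probability is. Simulating the mechanism then estimates that rate to within $O(\varepsilon)$.

**Theorem 3.** Fix $0<\gamma<1$. Suppose a private faithful mechanism runs in quasi-polynomial time and has cost at most
$$
2^{\lambda^{1-\gamma}}\,(E^*+|\mathcal K|)
$$
for every panel and every $\mathcal K$, even just when $\theta=0$ and all $\rho_i=0$. Then every problem in NP has a randomized quasi-polynomial-time algorithm.

The proof of Theorem 3 is in Appendix D.

## IV. Structure of the Model

### A. Cells and frames

Fix an integer $L\ge3$ and put $\eta=2e^{2-L}$. The *cells* are the nonempty intervals
$$
C_t=\{i:(t-1)L\le g(i)<tL\}.
$$
A link is *internal* to an interval if both its endpoints lie there. The internal links of $t$ consecutive cells have total cut probability at most $tL$. Since $g$ grows by at most one per step, the internal links of any cell except the last have total cut probability at least $L-2$. Such a cell has no internal cut with probability at most $e^{2-L}$.

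A *block* $J$ is a union of consecutive cells. Its *margins* are the cells immediately before and after it, when these exist. Let $J^+$ be the union of $J$ and its margins.

The *frame* of $J$ is the random interval $F=[a,b]$ defined as follows.

- Link $a-1$ is the **leftmost** internal cut of the left margin. If there is no left margin, then $a=1$.
- Link $b$ is the **rightmost** internal cut of the right margin. If that margin is absent or is the last cell, then $b=n$.

If a required cut is missing, we set $F=\emptyset$. Otherwise $J\subseteq F\subseteq J^+$. We choose the outermost cuts so that finding them reveals nothing about the links between them.

**Lemma 1.** We have $\Pr(F=\emptyset)\le\eta$. Given $F=[a,b]$, the pair $(Z,X)$ on $[a,b]$ has its unconditional law and is independent of $(Z,X)$ outside $[a,b]$. For several blocks with disjoint sets $J^+$, the same holds jointly, and the contents of their frames are conditionally independent.

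*Proof.* The first claim is a union bound. The event $F=[a,b]$ is determined by links that are not internal to $[a,b]$. It forces links $a-1$ and $b$ to be cut, where they exist. The interval is therefore an independent copy of the model on $[a,b]$. This is also its unconditional law, because the haplotype copied at $a$ is uniform. For several blocks, the joint event is determined by links internal to none of the frames, and the same argument applies. ∎

### B. Mosaic complexity and noise

A string on an interval is an *$r$-mosaic* if the interval splits into at most $r$ subintervals, on each of which the string equals a panel haplotype. There are at most $(mn)^r$ such strings.

**Lemma 2.** Let $A$ be an interval contained in $t$ consecutive cells. Condition on any possible value of $X$ at $k\ge0$ given positions. Then $Z_A$ is a $(3tL+k+1)$-mosaic except with probability $e^{-L}$, and its entropy is $O((tL+k)\lambda)$.

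*Proof.* See Appendix A. ∎

The next lemma says that a coupling gains little by using noise to conceal differences between mosaics.

**Lemma 3.** Let $(Z^v,X^v)$, $v=1,\dots,M$, be jointly distributed pairs of strings on a set $A$. Suppose that for each $v$, the events $X_i^v\ne Z_i^v$ at the free positions of $A$ are independent and have probability $\theta$. Then, for $0<\varepsilon\le1$,
$$
(1-2\theta)\,\mathbb E\Delta(Z^1,\dots,Z^M)\le(1+\varepsilon)\,\mathbb E\Delta(X^1,\dots,X^M)+\frac{4M}{\varepsilon}\sum_vH(Z^v).
$$

*Proof.* See Appendix B. ∎

## V. Coupling Mosaics on a Short Interval

### A. Testing a statistic

We use the standard maximal coupling in the following form. Let $\mu,\nu$ be laws on a finite set, and let $\mu_f,\nu_f$ be the induced laws of a statistic $f$. On input $z\sim\mu$, the *test of $f$* passes with probability
$$
\min\{1,\ \nu_f(f(z))/\mu_f(f(z))\}.
$$
If it fails, we draw samples $z'\sim\nu$ until one is accepted, and output that sample. A draw is accepted with probability $(1-\mu_f(f(z'))/\nu_f(f(z')))_+$.

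The test passes with value $y$ with probability $\min\{\mu_f(y),\nu_f(y)\}$. On that event, $z$ has law $\mu(\cdot\mid f=y)$. Failures produce $z'$ with $f(z')=y$ with probability $(\nu_f(y)-\mu_f(y))_+\,\nu(z'\mid f=y)$. Hence, if after each pass we produce a sample from $\nu(\cdot\mid f=y)$, the overall output has law exactly $\nu$.

The failure probability is $\mathrm{TV}(\mu_f,\nu_f)$. This is also the probability that a draw is accepted, so the expected number of draws is at most one.

### B. A polynomial-time coupling

Call a law on binary strings *tractable* if the probability of any partial assignment can be computed, and the corresponding conditional law sampled, in polynomial time. All the conditional laws to which we apply the next two lemmas are tractable.

**Lemma 4.** Let $\mu,\nu$ be tractable laws on an interval. Let $\tau$ be the sum of the masses they give to strings that are not $r$-mosaics. There is a coupling with
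$$
\mathbb E\,d(z,z')\le40r\lambda(\lambda+1)\,W(\mu,\nu)+n\tau+n^{-3},
$$
in which either string can be sampled given the other in polynomial time.

*Proof.* Give each free position an independent uniform mark in $[0,1]$. For $0\le\ell\le\lambda$, let $R_\ell$ be the set of free positions with mark at most $p_\ell=2^{\ell-\lambda}$.

Test the statistics $z_{R_0},z_{R_1},\dots,z_{R_\lambda}$ in order, conditioning both laws on the value obtained after each pass. Stop at the first failure. If all tests pass, draw the remaining coordinates from the conditioned $\nu$. The output has law $\nu$.

At a failure, the two strings are independent samples from the two residual laws. After the last pass, they are independent samples from the two conditioned laws. The construction is therefore symmetric in $\mu$ and $\nu$, and can be run in either direction.

*Probability of failure.* Fix the marks. The procedure reaches level $\ell$ with value $y$ on $R_{\ell-1}$ with probability at most $\min\{\mu(y),\nu(y)\}$, where $R_{-1}=\emptyset$. Let $w$ range over the extensions of $y$ to $R_\ell$. If $\mu(y)\le\nu(y)$, the probability of reaching $y$ and then failing is at most
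$$
\mu(y)\sum_w\bigl(\nu(w\mid y)-\mu(w\mid y)\bigr)_+\le\sum_w|\nu(w)-\mu(w)|.
$$
The other case is symmetric. Summing over $y$, failure at level $\ell$ has probability at most $2\,\mathrm{TV}(\mu_{R_\ell},\nu_{R_\ell})$.

Each disagreement of an optimal coupling falls in $R_\ell$ with probability $p_\ell$. Averaging over the marks gives
$$
\Pr(\text{failure at level }\ell)\le2p_\ell\,W(\mu,\nu).\tag{1}
$$

*Distance after failure.* Call the marks *good* if the following holds for every $\ell<\lambda$, every subinterval and every pair of panel haplotypes: if the pair differs at more than $5\lambda/p_\ell$ free positions of the subinterval, then one of those positions lies in $R_\ell$. The marks fail to be good with probability at most
$$
\lambda n^2m^2e^{-5\lambda}\le16^{-\lambda}\le n^{-4}.
$$

Suppose the marks are good and both strings are $r$-mosaics. The interval splits into at most $2r$ pieces, on each of which both strings equal panel haplotypes. After a failure at level $\ell\ge1$, the strings agree on $R_{\ell-1}$, so
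$$
d(z,z')\le2r\cdot5\lambda/p_{\ell-1}=20r\lambda/p_\ell.\tag{2}
$$
The final bound also holds at level zero, since $n\le1/p_0$. If no test fails, then $d(z,z')=0$.

Multiply (1) by (2) and sum over the levels. Charging $n$ to each exceptional event proves the lemma. ∎

### C. A nearly optimal coupling

**Lemma 5.** Let $\mu^1,\dots,\mu^M$ be tractable laws on an interval $A$. Let $\tau$ be the sum of their masses outside the $r$-mosaics. There is a coupling with
$$
\mathbb E\Delta\le W(\mu^1,\dots,\mu^M)+|A|\tau,
$$
which can be sampled given any one component in time $(mn)^{O(rM)}$.

*Proof.* Consider nonnegative measures $\Gamma$ on $M$-tuples of $r$-mosaics whose marginals satisfy $\Gamma_v\le\mu^v$. Write $|\Gamma|$ for the total mass. By linear programming, minimize
$$
\int\Delta\,d\Gamma+|A|(1-|\Gamma|).
$$
The restriction of an optimal coupling to these tuples is feasible, so the minimum is at most $W+|A|\tau$. Complete $\Gamma$ to a coupling by adding the product of the normalized remainders $\mu^v-\Gamma_v$, with weight $1-|\Gamma|$.

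Given $z\sim\mu^v$, use the conditional law of $\Gamma$ with probability $\Gamma_v(z)/\mu^v(z)$. Otherwise, sample the other remainders by rejection. This second case has probability $1-|\Gamma|$ and needs $1/(1-|\Gamma|)$ draws per component on average. ∎

## VI. Privacy Mechanism for an Arbitrary Sensitive Set

We now prove parts (a) and (b) of Theorem 1. Part (c) uses the same tools with shorter cells and is proved in Appendix C.

Take $L=12\lambda$, so that $\eta\le(mn)^{-10}$. For an integer $q\ge1$, group the cells into blocks $J_1,J_2,\dots$ of $q$ cells each, with a uniformly random offset. The first and last blocks may be shorter. Let $U_j$ be the part of $U$ in the first $j$ blocks, with $U_0$ empty. Let $U_j^A$ be the part of $U_j$ in an interval $A$.

**Privacy mechanism.**

1. Draw $Z$ and the set of refreshed positions from their conditional law given $X$.
2. Visit the blocks from right to left. For each $J_j$ that meets $\mathcal K$, update the mosaic as follows.
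   - Draw the frame $F$ of $J_j$ from its conditional law given the current mosaic.
   - Test the statistic $T=(F,Z_{[n]\setminus F})$, with input law $\mathcal L(Z,F\mid U_j)$ and output law $\mathcal L(Z,F\mid U_{j-1})$. On failure, adopt the redrawn mosaic.
   - On a pass with $F=\emptyset$, keep the mosaic. On a pass with $F=A\ne\emptyset$, replace its part on $A$ using a coupling of
   $$
   \mu=\mathcal L(Z_A\mid U_j^A)\quad\text{and}\quad\nu=\mathcal L(Z_A\mid U_{j-1}^A).\tag{3}
   $$
3. Let $Z'$ be the final mosaic. At a free position, output $X_i$ if it was refreshed, and $Z'_i$ otherwise. At a sensitive position, output $Z'_i$ with a new independent error of probability $\theta$.

### A. Proof of privacy

We claim that, given $U$, the mosaic has law $\mathcal L(Z\mid U_j)$ just before block $j$ is visited. This holds after Step 1. Skipping a block preserves the claim, because then $U_j=U_{j-1}$.

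Under the model, $F$ is conditionally independent of $X$ given $Z$. The input to the test therefore has the stated law. By Lemma 1, conditioning the input and output laws on a value of $T$ with $F=A$ leaves exactly the laws (3). When $F=\emptyset$, the statistic determines the whole mosaic. By Section V-A, the updated mosaic has law $\mathcal L(Z\mid U_{j-1})$, which proves the claim.

Thus $Z'$ has the unconditional law of $Z$ for every value of $U$. The refresh indicators and bits at the free positions are independent of $(U,Z)$, and Step 2 does not use them. It follows that $Y$ has law $p$ for every value of $U$, and that
$$
\mathbb E\,d(X,Y)=(1-2\theta)\,\mathbb E\,d(Z,Z').\tag{4}
$$

### B. Each update is local

**Lemma 6.** Each test in Step 2 fails with probability at most $\sqrt{\eta n}$.

*Proof.* Let $V=X_{\mathcal K\cap J_j}$, so that $U_j=(U_{j-1},V)$. Every nonempty frame contains $J_j$. By Lemma 1,
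$$
H(V\mid U_{j-1},T)\ \ge\sum_{A\ne\emptyset}\Pr(F=A)\,H(V\mid U_{j-1}^A)\ \ge\ (1-\eta)\,H(V\mid U_{j-1}).
$$
The entropies in the sum are taken under the unconditional model. The last step holds because $U_{j-1}^A$ is part of $U_{j-1}$. Hence
$$
I(V;T\mid U_{j-1})\le\eta H(V)\le\eta n.
$$
The failure probability is $\mathbb E\,\mathrm{TV}(\mathcal L(T\mid U_j),\mathcal L(T\mid U_{j-1}))$. Pinsker's and Jensen's inequalities complete the proof. ∎

### C. Comparison with the optimum

Let $Y^*$ be the output of an optimal resampling mechanism. Using new randomness, draw $Z^*$ from the conditional law of a mosaic given that its observed sequence is $Y^*$. Then $(Z^*,Y^*)$ has the law of $(Z,X)$ and is independent of $U$. Put
$$
\delta(A)=\sum_{i\in A\setminus\mathcal K}\Pr(Z_i\ne Z_i^*).
$$
For any part $U'$ of $U$, conditioning the pair $(Z,Z^*)$ on $U'$ gives
$$
\mathbb E\,W\bigl(\mathcal L(Z_A\mid U'),\mathcal L(Z_A)\bigr)\le\delta(A).\tag{5}
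$$

Let $B_j$ be the union of the left margin and the first cell of $J_j$. If there is no left margin, let $B_j=\emptyset$.

**Lemma 7.** For every possible nonempty frame $A$ of $J_j$, the laws (3) satisfy
$$
\mathbb E\,W(\mu,\nu)\le\delta(J_j^+)+\delta(B_j)+\eta n.
$$

*Proof.* Let $\pi=\mathcal L(Z_A)$. By (5), $\mathbb E\,W(\mu,\pi)\le\delta(J_j^+)$. It remains to bound $\mathbb E\,W(\nu,\pi)$, which is zero if there is no left margin.

Otherwise, $\nu$ conditions only on a vector $U'$ of genotypes in the left margin $C$. Regard $C$ itself as a block, with frame $F'$. For $A'\ne\emptyset$, Lemma 1 gives $\Pr(F'=A'\mid U')=\Pr(F'=A')$. So decomposing $\nu$ and $\pi$ according to $F'$ gives mixtures with the same weights.

Given $F'=A'$, both components are products across $A\cap A'$ and $A\setminus A'$, and their factors on $A\setminus A'$ are equal. Their factors on $A\cap A'$ are $\mathcal L(Z_{A\cap A'}\mid U')$ and $\mathcal L(Z_{A\cap A'})$. Since $A\cap A'\subseteq B_j$, (5) bounds their expected distance by $\delta(B_j)$.

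The components with $F'=\emptyset$ contribute at most $\eta n$. Convexity and the triangle inequality finish the proof. ∎

Let $Q$ be the union of the cells within $q$ cells of a cell that meets $\mathcal K$. It contains $J_j^+$ for every updated block. A given cell is a left margin with probability at most $1/q$ over the offset. The same bound holds for being a right margin, and for being the first cell of a block that has a left margin. Therefore
$$
\mathbb E\sum_{j\text{ updated}}\bigl[\delta(J_j^+)+\delta(B_j)\bigr]\le(1+4/q)\,\delta(Q).\tag{6}
$$

At most $s$ cells meet $\mathcal K$, so $Q$ has at most $(2q+1)s$ cells. Lemma 2 gives $H(Z_Q)=H(Z_Q^*)=O(qs\lambda^2)$. Applying Lemma 3 to $(Z,X)$ and $(Z^*,Y^*)$ on $Q$ yields
$$
(1-2\theta)\,\delta(Q)\le(1+\varepsilon)D^*+O(qs\lambda^2/\varepsilon).\tag{7}
$$

*Proof of Theorem 1(a) and (b).* Set $r=3(q+2)L+1$. The laws (3) both average to $\mathcal L(Z_A)$, so Lemma 2 gives $\mathbb E\tau\le2e^{-L}$.

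Bound $d(Z,Z')$ by the sum of the changes made in the updates. There are at most $n$ updates, and each changes at most $n$ positions. The failed tests, the terms $\eta n$, and the error terms in Lemmas 4 and 5 therefore contribute $O(1)$ in total.

For (a), take $q=1$ and use Lemma 4 in (3). Its factor is $O(\lambda^3)$. Combining (4), Lemma 7, (6) and (7) with $\varepsilon=1$ gives cost $O(\lambda^3D^*+s\lambda^5)$. Every step takes polynomial time.

For (b), take $q=\lceil1/\varepsilon\rceil$ and use Lemma 5. The cost is at most
$$
(1+4\varepsilon)(1+\varepsilon)D^*+O(s\lambda^2/\varepsilon^2),
$$
and the time is $(mn)^{O(\lambda/\varepsilon)}$. Rescaling $\varepsilon$ completes the proof. ∎

## VII. Faithful Mechanisms

For a given $L$, split $\mathcal K$ into clusters $\mathcal K_c$ at genetic gaps of length at least $3L$. With $L=12\lambda$, these are the clusters of Theorem 2. Let $k$ be the largest cluster size, and let $J_c$ be the smallest block containing $\mathcal K_c$.

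The sets $J_c^+$ are disjoint, each has at most $3k$ cells, and the margins contain no sensitive position. There are at most $s$ clusters. Let $G$ be the event that all their frames are nonempty.

### A. Separating the clusters

**Lemma 8.** Suppose $\Pr(G\mid U=u)\ge1-\zeta>0$ for every possible $u$. Suppose that for each cluster $c$ and each possible nonempty frame $A$, we have a faithful mechanism for $X_A$ that is private for $X_{\mathcal K_c}$ and costs at most $e_c$. Then there is a private faithful mechanism of cost at most $\zeta n+\sum_ce_c$, with polynomial overhead.

*Proof.* Draw the frames from their conditional law given $X$. If $G$ holds, proceed with probability $(1-\zeta)/\Pr(G\mid U)$. In all other cases, erase everything. On proceeding, release $X$ outside the frames, and run the local mechanisms independently inside them.

The probability of proceeding is $1-\zeta$ for every $u$. Let $T$ record the frames and the values of $X$ outside them. By Lemma 1, for every value $t$ with nonempty frames $A_c$,
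$$
\Pr(T=t,\ X_{A_c}=x_c\text{ for all }c)=\Pr(T=t)\prod_c\Pr(X_{A_c}=x_c).
$$
All sensitive positions lie in the frames. Hence, given $U=u$ and the decision to proceed, $T$ has law $\mathcal L(T\mid G)$. Given $T$ as well, the local inputs are independent, with laws $\mathcal L(X_{A_c}\mid X_{\mathcal K_c}=u_{\mathcal K_c})$. The laws of the local outputs do not depend on $u$. This proves both privacy and the cost bound. ∎

For $L=12\lambda$ we may take $\zeta=n^{-2}$. To see this, consider a margin that is not the last cell. Let $\omega\le e^{2-L}$ be the probability that it has no internal cut. Given the haplotype indices at its two endpoints, its internal links are independent of $U$. The conditional probability of no cut is zero if the indices differ. If they agree, it is
$$
\frac{\omega}{\omega+(1-\omega)/m}\le m\omega.
$$
A union bound gives $\Pr(G^{\mathsf c}\mid U=u)\le mn\eta\le n^{-2}$.

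### B. Hiding one cluster

Fix a cluster $c$ and a frame $A$. Index the possible values of $X_{\mathcal K_c}$ by $v=1,\dots,M$, where $M\le2^k$. Put $\mu^v=\mathcal L(Z_A\mid X_{\mathcal K_c}=v)$.

Any coupling of these laws gives a faithful mechanism. Draw $Z_A$ and the refreshed positions given $X_A$. Use $Z_A$ as the component indexed by the true value of $v$, and draw the other components from the coupling. Release $X_i$ at a free position if it was refreshed or if all components agree there. Erase the other positions.

The output is a function of the coupled tuple and of the refresh indicators and bits at free positions. Their joint law does not depend on $v$. The mechanism is therefore private, and its cost is
$$
(1-2\theta)\,\mathbb E\Delta(Z^1,\dots,Z^M).\tag{8}
$$

For the converse, let $Y^*$ be the output of an optimal faithful mechanism for the whole sequence. Let $E_c$ be its expected number of erased free positions in $J_c^+$, so that $\sum_cE_c\le E^*$.

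Given $Y^*$, draw each $(Z^v,X^v)$ from $\mathcal L(Z,X\mid Y^*,X_{\mathcal K_c}=v)$. By privacy, this pair has law $\mathcal L(Z,X\mid X_{\mathcal K_c}=v)$. By faithfulness, all the $X^v$ agree wherever $Y^*$ is not erased. Lemmas 2 and 3, applied on $A$, now give
$$
(1-2\theta)\,W(\mu^1,\dots,\mu^M)\le(1+\varepsilon)E_c+O(4^kkL\lambda/\varepsilon).\tag{9}
$$

*Proof of Theorem 2.* Take $r=9kL+k+1$. By Lemma 2, each $\mu^v$ gives mass at most $e^{-L}$ to strings that are not $r$-mosaics.

For (a), take $L=12\lambda$. Couple each $\mu^v$ to $\mu^1$ by Lemma 4, conditionally independently given $Z^1$. Since that lemma works in both directions, the tuple can be sampled from any one component in time $2^k(mn)^{O(1)}$. We have
$$
\Delta\le\sum_vd(Z^1,Z^v),\qquad W(\mu^1,\mu^v)\le W(\mu^1,\dots,\mu^M).
$$
By (8) and (9) with $\varepsilon=1$, the local cost is at most $2^{O(k)}(\lambda^3E_c+\lambda^5)$. Lemma 8 gives (a).

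For (b), keep $L=12\lambda$ and use Lemma 5. The local cost is at most $(1+\varepsilon)E_c+2^{O(k)}\lambda^2/\varepsilon$, and the time is $(mn)^{O(k2^k\lambda)}$. Lemma 8 gives (b).

For (c), note that every $u$ has probability at least $\theta^{|\mathcal K|}$. Choose $L$, depending only on $|\mathcal K|$, $\theta$ and $\varepsilon$, so that $|\mathcal K|\,\eta\,\theta^{-|\mathcal K|}\le\varepsilon$. Then Lemma 8 applies with $\zeta=\varepsilon$, and also $2^ke^{-L}\le\varepsilon$.

If $|A|\ge4^kkL\lambda/\varepsilon^2$, use Lemma 5. By (8) and (9), the local cost is at most $E_c+O(\varepsilon)|J_c^+|$. The time is polynomial because $r$ and $M$ are bounded.

For a shorter frame, solve the exact linear program of [1], whose variables are the probabilities of each output given each input. Its size $2^{O(|A|)}$ is polynomial in $mn$. Its value is at most $E_c$, since the conditional law of $Y_A^*$ given $X_A$ is feasible.

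The total cost is $E^*+O(\varepsilon n)$. Rescaling $\varepsilon$ proves (c). ∎

## VIII. Conclusion and Future Work

In the Li–Stephens model with $\theta\le1/4$, resampling hides any set of genotypes exactly and in polynomial time, at a cost within a polylogarithmic factor of $D^*+|\mathcal K|$. Erasure admits a similar guarantee for bounded clusters. Under the assumption of Theorem 3, it does not admit one in general.

We have not obtained a constant approximation factor in polynomial time. We also do not know whether the additive terms in parts (a) and (b) can be removed. Our bounds are asymptotic, and we have not evaluated the mechanisms on genetic data. Unphased diploid data need a further idea, because the cuts of the two haplotypes need not coincide.

## Appendix A: Proof of Lemma 2

Given the cuts, the law of $X$ at the $k$ specified positions depends only on which stretches between consecutive specified positions contain a cut. In each stretch, expose the links from left to right, stopping at the first cut. Given the exposed links and the specified genotypes, all other links remain independent with their original probabilities.

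The number of cuts internal to $A$ is therefore stochastically at most $k+B$, where $B$ is a sum of independent Bernoulli variables with $\mathbb EB\le tL$. By Markov's inequality,
$$
\Pr(B\ge3tL)\le e^{-3tL}\,\mathbb Ee^B\le e^{(e-4)tL}\le e^{-L}.
$$
If $R$ is the number of segments meeting $A$, then
$$
H(Z_A)\le H(R)+\mathbb E[R]\ln(mn)\le\ln n+(tL+k+1)\ln(mn).\qquad∎
$$

## Appendix B: Proof of Lemma 3

Let $N$ contain each free position of $A$ independently with probability $\theta$. Let $B$ be any random set of such positions, possibly dependent on $N$. For a fixed set $b$, put
$$
G_b=\exp\bigl(\varepsilon\,[\,|N\cap b|-(\theta+\varepsilon/8)|b|\,]\bigr).
$$
Hoeffding's lemma gives $\mathbb EG_b\le1$. If $\beta$ is the law of $B$, then
$$
\mathbb E[\beta(B)G_B]\le\sum_b\beta(b)\,\mathbb EG_b\le1.
$$
By Jensen's inequality, $\mathbb E\ln G_B\le H(B)$. Equivalently,
$$
\mathbb E|N\cap B|\le(\theta+\varepsilon/8)\,\mathbb E|B|+H(B)/\varepsilon.\tag{10}
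$$

For $v\ge2$, let $B_v$ contain the free positions $i$ at which $v$ is the smallest index with $Z_i^v\ne Z_i^1$. These sets partition the positions counted by $\Delta(Z^1,\dots,Z^M)$. Each has entropy at most $h=\sum_vH(Z^v)$.

Let $N^v$ be the set of free positions at which $X^v$ and $Z^v$ differ. On $B_v\setminus(N^1\cup N^v)$, the strings $X^1$ and $X^v$ differ. Applying (10) twice for each $v$ gives
$$
\mathbb E\Delta(X^1,\dots,X^M)\ge(1-2\theta-\varepsilon/4)\,\mathbb E\Delta(Z^1,\dots,Z^M)-2Mh/\varepsilon.
$$
Since $\theta\le1/4$ and $\varepsilon\le1$,
$$
1-2\theta-\varepsilon/4\ge(1-2\theta)(1-\varepsilon/2)\ge\frac{1-2\theta}{1+\varepsilon}.
$$
Rearranging proves the lemma. ∎

## Appendix C: Proof of Theorem 1(c)

Take $L=\lceil\ln(1/\varepsilon)\rceil+3$ and $q=\lceil1/\varepsilon\rceil$, so that $\eta\le\varepsilon$. Some residue class of cells modulo $q$ contains at most $\varepsilon n$ positions. Call these cells *gaps*. The maximal runs of other cells form blocks $J_1,J_2,\dots$, whose margins are gaps. Write $X_{<j}$ and $Y_{<j}$ for the restrictions to the blocks before $J_j$.

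**Mechanism and privacy.** Visit the blocks from left to right. Obtain $Y_{J_j}$ from $X_{J_j}$ through a coupling of
$$
\mu_j=\mathcal L(X_{J_j}\mid U,X_{<j})\quad\text{and}\quad\nu_j=\mathcal L(X_{J_j}\mid X_{<j}=y)\big|_{y=Y_{<j}}.
$$
Finally, fill the gaps from $p$ conditioned on the output blocks.

The earlier outputs depend only on $U$, $X_{<j}$ and independent coins. Given $(U,X_{<j},Y_{<j})$, the current input therefore has law $\mu_j$, and the current output has law $\nu_j$. By the chain rule, $Y$ has law $p$ for every value of $U$.

**Transport cost.** Let $\pi_j=\mathcal L(X_{J_j})$. Let $D_j$ be the expected cost within $J_j$ of an optimal resampling mechanism, so that $\sum_jD_j\le D^*$.

By convexity, conditioning also on the frame $F$ of $J_j$ and on $X$ outside $F$ can only increase the expected distance from $\pi_j$. The earlier blocks lie outside the frame. Given $F=A\ne\emptyset$, Lemma 1 shows that this extra conditioning turns $\mu_j$ into $\mathcal L(X_{J_j}\mid X_{\mathcal K\cap A})$. As in (5), the optimal mechanism couples this law to $\pi_j$ at expected cost $D_j$. Hence
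$$
\mathbb E\,W(\mu_j,\pi_j)\le D_j+\eta|J_j|.
$$
Since $Y_{<j}$ has the law of $X_{<j}$, the same argument without $U$ gives $\mathbb E\,W(\nu_j,\pi_j)\le\eta|J_j|$. Therefore
$$
\mathbb E\,W(\mu_j,\nu_j)\le D_j+2\varepsilon|J_j|.\tag{11}
$$

**Implementation.** Let $h=O(qL\lambda)$ be the bound on $H(Z_{J_j})$ from Lemma 2. If $|J_j|\le h/\varepsilon^2$, compute an optimal coupling on all binary strings. This takes time $2^{O(h/\varepsilon^2)}=(mn)^{O(1/\varepsilon^4)}$.

Otherwise, let $\tilde\mu_j,\tilde\nu_j$ be the laws of $Z_{J_j}$ under the two conditionings. Draw $Z_{J_j}$ and its refreshed positions given $(U,X_{<j},X_{J_j})$. Move the mosaic from $\tilde\mu_j$ to $\tilde\nu_j$ by Lemma 5, with $r=3qL+1$. Then apply Step 3 of Section VI on this block.

Under both conditionings, the noise at the free positions of $J_j$ has its original law and is independent of the mosaic. Under the second, this also holds at the sensitive positions. The procedure thus couples $\mu_j$ to $\nu_j$.

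Now attach mosaics to an optimal coupling of $\mu_j$ and $\nu_j$, and apply Lemma 3. The procedure's cost is at most
$$
(1-2\theta)W(\tilde\mu_j,\tilde\nu_j)+|J_j|\tau\le(1+\varepsilon)W(\mu_j,\nu_j)+\frac8\varepsilon\bigl(H(\tilde\mu_j)+H(\tilde\nu_j)\bigr)+|J_j|\tau.
$$
Both mosaic laws average to $\mathcal L(Z_{J_j})$. Their expected entropies are therefore at most $h<\varepsilon^2|J_j|$, and $\mathbb E\tau\le2e^{-L}\le\varepsilon$.

By (11), each block costs at most $D_j+O(\varepsilon)|J_j|$. Adding the gaps gives $D^*+O(\varepsilon n)$. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

We use two published results.

- For some $\beta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\beta$ fraction of the edges monochromatic [15].
- If a two-prover game has value at most $1-\beta/2$, its $t$-fold parallel repetition has value at most $\alpha^t$. Here $\alpha<1$ depends only on $\beta$ and the sizes of the answer sets [16].

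Given such a graph $(\mathcal V,\mathcal E)$, consider the following standard game. The first prover receives a uniform edge and answers with one of its six proper colorings. The second receives a uniform endpoint of that edge and answers with a color. They win if the answers are consistent. In the negative case the value is at most $1-\beta/2$. By regularity, the second prover's question is uniform on $\mathcal V$.

**The panel.** Create one haplotype for each pair $(e,a)$, where $e\in\mathcal E^t$ and $a$ lists a proper coloring of each $e_i$. Its sensitive positions hold the binary name of $e$. Its free positions are indexed by $(w,c)\in\mathcal V^t\times[3]^t$. The bit at $(w,c)$ is one exactly when, for every $i$, $w_i$ is an endpoint of $e_i$ and $a_i$ gives it color $c_i$.

Set $\theta=0$ and all $\rho_i=0$. Given $U=e$, the sequence is uniform on the $6^t$ haplotypes $(e,a)$. Since $X=Z$, the two constructions in Section VII-B show that $E^*$ equals the minimum of $\mathbb E\Delta$ over couplings of these laws.

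**Colorable graphs.** Fix a proper coloring $\chi$, and draw independent uniform permutations $\sigma_1,\dots,\sigma_t$ of the colors. For every $e$, color $e_i$ by $\sigma_i\circ\chi$. This couples the required uniform laws. For each $w$, only one position $(w,c)$ can contain a one. Hence $E^*\le|\mathcal V|^t$.

**Negative instances.** Fix any choice of one haplotype for each $e$. This is a strategy for the first prover in the repeated game. Let $n_w\ge1$ count the values $c$ for which some chosen haplotype has a one at $(w,c)$. Each such position is counted by $\Delta$, because some edge does not contain $w_1$.

Let the second prover answer with a uniform choice among these $n_w$ values. The provers win with probability $\mathbb E_w[1/n_w]\ge1/\mathbb E_w[n_w]$. Therefore $\Delta\ge\alpha^{-t}|\mathcal V|^t$ for every choice, and so $E^*\ge\alpha^{-t}|\mathcal V|^t$.

**Parameters.** Take $t=\lceil\log_2|\mathcal V|\rceil^{\lceil1/\gamma\rceil}$. The panel has quasi-polynomial size, and $|\mathcal K|\le|\mathcal V|^t$. Since $\lambda=O(t\log|\mathcal V|)=O(t^{1+\gamma})$, we have $\lambda^{1-\gamma}=o(t)$.

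The assumed mechanism thus costs at most $2^{o(t)}|\mathcal V|^t$ on colorable graphs, and at least $\alpha^{-t}|\mathcal V|^t$ on negative instances. Running it on polynomially many (in $n$) independent samples distinguishes the two cases with high probability. ∎
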